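\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{D-1}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\hW}{\widehat{\mathcal{W}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hPhi}{\widehat{\Phi}}
\newcommand{\Id}{\mathsf{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\opvec}{vec}

\title{A Short Proof of the Stable Recovery of Entangled Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the result of Fiedler, Fornasier, Klock, and
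Rauchensteiner that the entangled weights of a smooth deep neural network can be stably
recovered from finitely many approximate Hessians. The result has two parts. Principal
component analysis of the Hessians approximates the span of the outer products of the
entangled weights, and the local maximizers of a quartic function built from this span
approximate the weights themselves. We prove both parts with their original bounds and
under weaker hypotheses. The proof needs three elementary lemmas and the standard matrix
Chernoff inequality, and no perturbation theorem for eigenvectors or singular vectors. It
also sharpens the conclusion: a subspace error $\delta$ leads to a weight error of at most
$2\delta$.
\end{abstract}

\section{Introduction}

A neural network is described by finitely many parameters, and one would like to read them
off from finitely many evaluations. We consider feedforward networks
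$f:\R^D\to\R^{m_L}$ of the form
\[
f(x)=g\bigl(W_L^\top g(\cdots g(W_1^\top x+\tau_1)\cdots)+\tau_L\bigr)
\]
with a smooth activation function $g$. The gradient with respect to $x$ of the input of a
neuron is called its \emph{entangled weight}. In the first layer this is the usual weight
vector, while in deeper layers it mixes the weights of all preceding layers.

\subsection{Scope of the paper: the two steps of entangled weight recovery}

Fiedler, Fornasier, Klock, and Rauchensteiner \cite{FFKR} recover the normalized entangled
weights $w_1,\dots,w_m$ at a point $x^*$ in two steps. They first compute, from Hessians
sampled near $x^*$, an approximation $\hW$ of $\CW=\Span\{w_i\otimes w_i\}$. They then look
for local maximizers of
\begin{equation}\label{eq:program}
\max_{\|u\|=1}\ \|P_{\hW}(u\otimes u)\|_F^2 .
\end{equation}
Their main result consists of one guarantee for each step, namely \cite[Theorem 4]{FFKR}
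and \cite[Theorem 10]{FFKR}. We prove both. All statement numbers and comments on
\cite{FFKR} refer only to the arXiv version of January 2021.

\subsection{State of the art}

Spans of Hessians were used to identify shallow networks in \cite{FVD}, and entangled
weights were introduced for two hidden layers in \cite{FKR}. The program
\eqref{eq:program} was proposed in \cite{Fie,KP}. Kileel and Pereira \cite{KP} studied the
convergence of projected gradient ascent for it, a separate question that we do not revisit.

In \cite{FFKR}, the proof of Theorem 4 goes through five preparatory statements and an
auxiliary random subspace. It invokes Wedin's theorem \cite{Wed}, Bernstein's inequality,
and a Chernoff bound for interior eigenvalues \cite{GT}. The proof of Theorem 10 takes
eight further statements. It shows that the value of a local maximizer is near $0$ or near
$1$, deduces a spectral gap in the second case, and applies the Davis--Kahan theorem.

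The closest later work is by Kileel, Klock, and Pereira \cite[Theorem 7]{KKP}, who treat
tensors of every order and also count the maximizers. For matrices, their theorem requires
an upper frame bound $1+\nu$ with $\nu<1/60$, and it turns a subspace error $\delta$ into a
weight error $\sqrt\delta$. The results of \cite{KKP} are applied to wide shallow networks
in \cite{FKMR}. A related analysis for nonsymmetric rank-one matrices appears in \cite{WBP}.

\subsection{Contributions of this paper}

The main simplification concerns the second step. Let $u$ be a local maximizer, let $w$ be
a weight, and let $c$ and $s$ be the cosine and sine of their angle. We merge the first and
second order optimality conditions into one expression that is \emph{linear in the
projector, with coefficients of size $O(s)$}. Passing from $\hW$ to $\CW$ therefore costs
only $O(\delta s)$, and we obtain
\[
c^2+2c^2s^4\ \le\ \|P_{\CW}(u\otimes u)\|_F^2+\delta(\sqrt2\,s+s^2).
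\]
Factoring $u\otimes u-c^2\,w\otimes w$ as a difference of squares bounds the right-hand
side. What remains is an inequality in the single variable $s$, which both excludes
spurious maximizers and bounds the error by $2\delta$. No spectral decomposition is needed.

For the first step we compare $\hW$ directly with $\CW$ by a trace inequality. This removes
the auxiliary subspace, Wedin's theorem, and one of the two hypotheses of
\cite[Theorem 4]{FFKR}.

Several ingredients are inherited, and we reprove them. The Hessian decomposition and the
idea of freezing the entangled weights at $x^*$ come from \cite{FKR,FFKR}. The bounds
\eqref{eq:riesz} and \eqref{eq:far}, the use of a weight as a test direction, and
maximization over a spherical cap come from \cite{FFKR}. Combining both optimality
conditions along one direction is a familiar device in low-rank optimization \cite{GJZ}.
The trace inequality is a standard elementary case of the $\sin\Theta$ theorems, and
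compression to a leading eigenspace is the idea behind \cite{GT}.

\subsection{Organization of the paper}

Section \ref{sec:nets} introduces the networks and bounds their Hessians. Sections
\ref{sec:subspace} and \ref{sec:recovery} treat the two steps, each with a comparison to
the corresponding theorem of \cite{FFKR}. Section \ref{sec:conclusion} combines them.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\Sph$ for the unit sphere, $e_i$ for the canonical basis
vectors, and $\sigma_k$ for the $k$-th largest singular value. The norm $\|\cdot\|$ is
Euclidean for vectors and spectral for matrices. We give $\R^{D\times D}$ the Frobenius
inner product and identify it with $\R^{D^2}$ through the vectorization $\opvec$. The
induced operator norm is $\|\cdot\|_{F\to F}$. The orthogonal projectors onto $\CW$ and
$\hW$ are abbreviated to $P$ and $\hP$. We set
\[
x\otimes y=xy^\top,\qquad x\vee y=\tfrac12(x\otimes y+y\otimes x).
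\]
For a random vector $Z$, the norm $\|Z\|_{\psi_2}$ is the infimum of all $t>0$ such that
$\E\exp(\langle Z,v\rangle^2/t^2)\le2$ for every unit vector $v$.

\section{Entangled weights and the Hessians of a feedforward network}\label{sec:nets}

\begin{dfn}\label{dfn:net}
Let $m_0=D$, and let $W_\ell\in\R^{m_{\ell-1}\times m_\ell}$ and $\tau_\ell\in\R^{m_\ell}$
for $\ell\in[L]$. Let $g\in C^2(\R)$ satisfy $|g'|,|g''|\le\kappa$. With $g$ acting
entrywise, the network $f=y_L$ is defined by
\[
y_0(x)=x,\qquad z_\ell=W_\ell^\top y_{\ell-1}+\tau_\ell,\qquad y_\ell=g(z_\ell).
\]
It has $m=m_1+\dots+m_L$ neurons. Its entangled weights at $x$ are the gradients
$\nabla z_{\ell,i}(x)$, that is, the columns of the matrices
\[
V_\ell(x)=W_1G_1(x)W_2\cdots G_{\ell-1}(x)W_\ell,\qquad G_k(x)=\diag\bigl(g'(z_k(x))\bigr).
\]
\end{dfn}

Fix $x^*\in\R^D$ and let $\CW$ be the span of the $m$ matrices
$\nabla z_{\ell,i}(x^*)\otimes\nabla z_{\ell,i}(x^*)$. We assume that $f$ is not constant,
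so that $\kappa$ and all $\|W_k\|$ are positive. Let $\omega_k$ be the largest Euclidean
norm of a column of $W_k$, and put $r_0=1$ and
\[
r_\ell=\prod_{k=1}^{\ell}\kappa\|W_k\|,\qquad
B=\frac{r_L}{\kappa}\sum_{\ell=1}^Lr_\ell,\qquad
\bar C=\frac{2r_L}{\kappa}\sum_{\ell=2}^Lr_\ell\sum_{k=1}^{\ell-1}\omega_kr_{k-1}.
\]

\begin{lem}\label{lem:hessian}
For all $x\in\R^D$ and $p\in[m_L]$,
\[
\|\nabla^2f_p(x)\|_F\le B,\qquad \|(\Id-P)\nabla^2f_p(x)\|_F\le\bar C\,\|x-x^*\|.
\]
\end{lem}

\begin{proof}
A scalar function $z$ satisfies
$\nabla^2(g\circ z)=g''(z)\,\nabla z\otimes\nabla z+g'(z)\,\nabla^2z$. Hence, at a fixed
point $x$ and for any $a\in\R^{m_\ell}$,
\[
\sum_ia_i\nabla^2y_{\ell,i}
=V_\ell\diag\bigl(a_ig''(z_{\ell,i})\bigr)V_\ell^\top
+\sum_j(W_\ell G_\ell a)_j\nabla^2y_{\ell-1,j}.
\]
Start with $\ell=L$ and $a=e_p$, and descend to $\nabla^2y_{0,j}=0$. The coefficient vector
at layer $\ell$ has norm at most $r_L/r_\ell$, so
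\[
\nabla^2f_p(x)=\sum_{\ell=1}^LV_\ell(x)S_\ell V_\ell(x)^\top
\quad\text{with $S_\ell$ diagonal and }\|S_\ell\|_F\le\kappa r_L/r_\ell .
\]
Since $\|V_\ell\|\le r_\ell/\kappa$ everywhere, the first bound follows. The matrix
$\sum_\ell V_\ell(x^*)S_\ell V_\ell(x^*)^\top$ lies in $\CW$, so the same estimates give
\[
\|(\Id-P)\nabla^2f_p(x)\|_F\le2r_L\sum_{\ell=1}^L\|V_\ell(x)-V_\ell(x^*)\|.
\]
The map $y_{k-1}$ is $r_{k-1}$-Lipschitz, and thus $G_k$ is
$\kappa\omega_kr_{k-1}$-Lipschitz in the spectral norm. Exchanging the factors $G_k$ one at
a time shows that $V_\ell$ has Lipschitz constant at most
$(r_\ell/\kappa)\sum_{k<\ell}\omega_kr_{k-1}$. This gives the second bound.
\end{proof}

\section{The approximation of the subspace $\CW$}\label{sec:subspace}

Let $X$ be a sub-Gaussian random vector with mean $x^*$, put $\psi=\|X-x^*\|_{\psi_2}$, and
let $X_1,\dots,X_N$ be independent copies of $X$. Suppose that we have approximate
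Hessians, for instance finite differences, with
$\|\Delta_\epsilon^2f_p(x)-\nabla^2f_p(x)\|_F\le\hat C_\epsilon$ for all $p$ and all $x$ in
the support of $X$. Let $\hM\in\R^{D^2\times Nm_L}$ have the columns
$\opvec(\Delta_\epsilon^2f_p(X_i))$, and let $\hW$ be spanned by $m$ leading left singular
vectors of $\hM$. Finally, set
\[
H(x)=\sum_{p=1}^{m_L}\opvec(\nabla^2f_p(x))\otimes\opvec(\nabla^2f_p(x)),
\qquad\alpha=\sigma_m\bigl(\E H(X)\bigr).
\]

\begin{thm}\label{thm:subspace}
If $\alpha>2m_L\hat C_\epsilon^2$, then with probability at least
\[
1-(2/\mathrm e)^N-m\exp\Bigl(-\frac{N\alpha}{32\,m_LB^2}\Bigr)
\]
we have $\sigma_m(\hM)>0$ and
\begin{equation}\label{eq:subspace}
\|\hP-P\|_F\le2\sqrt{m_L}\,
\frac{\hat C_\epsilon+\bar C\sqrt D\,\psi}{\sqrt{\alpha/2-m_L\hat C_\epsilon^2}} .
\end{equation}
\end{thm}

\begin{rem}
Expanding the products $r_\ell$ gives the error bound and the probability of
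\cite[Theorem 4]{FFKR}, with explicit values for its universal constants. We read the
constant $\bar C$ of that theorem as it is derived in \cite[Lemma 6]{FFKR}: the symbol
$\|W_k\|_{2\to\infty}$ means $\omega_k$, and the innermost product is $\prod_{j<k}\|W_j\|$.
We need neither the further hypothesis $\alpha>2\bar C^2m_LD\psi^2$ nor a third derivative
of $g$. We also avoid the estimate $\|MM^\top-\hM\hM^\top\|\le\|M-\hM\|_F^2$ used in
\cite[Lemma 8]{FFKR}, which fails already for scalars.
\end{rem}

\subsection{Proof of Theorem \ref{thm:subspace}}

We bound the error by a quotient and then estimate its numerator and denominator. The one
external tool is the matrix Chernoff inequality \cite[Theorem 1.1]{Tro} with relative
deviation $1/4$. It implies that independent positive semidefinite random $m\times m$
matrices $Y_i$ with $\|Y_i\|\le R$ and $\lambda=\lambda_{\min}(\sum_i\E Y_i)$ satisfy
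\begin{equation}\label{eq:chernoff}
\mathbb P\Bigl(\lambda_{\min}\Bigl(\sum_iY_i\Bigr)\le\tfrac34\lambda\Bigr)
\le m\exp\Bigl(-\frac{\lambda}{32R}\Bigr).
\end{equation}
Let $M$ be the analogue of $\hM$ with exact Hessians, and put
$\eta=\sqrt{m_L}\,\hat C_\epsilon$. Then $\|\hM-M\|_F\le\sqrt N\eta$.

\paragraph{The quotient.}
We have $\tr P\le m=\tr\hP$ and $\sigma_m(\hM)^2\hP\preccurlyeq\hM\hM^\top$. Whenever
$\sigma_m(\hM)>0$, it follows that
\begin{equation}\label{eq:trace}
\|\hP-P\|_F^2=\tr\hP+\tr P-2\tr(P\hP)\le2\tr\bigl((\Id-P)\hP\bigr)
\le\frac{2\,\|(\Id-P)\hM\|_F^2}{\sigma_m(\hM)^2}.
\end{equation}

\paragraph{The numerator.}
If $\psi>0$, convexity of the exponential gives
\[
\E\exp\frac{\|X-x^*\|^2}{D\psi^2}
\le\frac1D\sum_{k=1}^D\E\exp\frac{\langle X-x^*,e_k\rangle^2}{\psi^2}\le2 .
\]
By independence and Markov's inequality, $\sum_i\|X_i-x^*\|^2\le ND\psi^2$ outside an event
of probability at most $(2/\mathrm e)^N$. This is trivially true if $\psi=0$. Lemma
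\ref{lem:hessian} then yields
\begin{equation}\label{eq:num}
\|(\Id-P)\hM\|_F\le\sqrt N\eta+\|(\Id-P)M\|_F
\le\sqrt{Nm_L}\,\bigl(\hat C_\epsilon+\bar C\sqrt D\,\psi\bigr).
\end{equation}

\paragraph{The denominator.}
Let the columns of $U$ be $m$ leading orthonormal eigenvectors of $\E H(X)$. Apply
\eqref{eq:chernoff} to $Y_i=U^\top H(X_i)U$, with $\lambda=N\alpha$ and, by Lemma
\ref{lem:hessian}, $R=m_LB^2$. Since $\sum_iY_i=U^\top MM^\top U$, outside the exceptional
event every unit vector $\xi$ in the range of $U$ satisfies
\[
\|\hM^\top\xi\|\ge\|M^\top\xi\|-\sqrt N\eta\ge\sqrt N\bigl(\sqrt{3\alpha/4}-\eta\bigr)
\ge\sqrt{N/2}\,\sqrt{\alpha/2-\eta^2}.
\]
The last step is the Cauchy--Schwarz inequality
$\eta+\sqrt{1/2}\sqrt{\alpha/2-\eta^2}\le\sqrt{3/2}\sqrt{\alpha/2}$. The range of $U$ has
dimension $m$, so $\sigma_m(\hM)^2\ge\frac N2(\alpha/2-\eta^2)>0$. Inserting this and
\eqref{eq:num} into \eqref{eq:trace} proves \eqref{eq:subspace}. \qed

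\section{Guarantees about the local maximizers}\label{sec:recovery}

The network plays no role in this section. Let $w_1,\dots,w_K\in\Sph$ satisfy, for some
$0\le\nu<1$,
\begin{equation}\label{eq:frame}
\sum_{j=1}^K\langle w_j,x\rangle^2\le(1+\nu)\|x\|^2\qquad\text{for all }x\in\R^D,
\end{equation}
and let $\CW=\Span\{w_j\otimes w_j:j\in[K]\}$. Let $\hW$ be a subspace of symmetric
matrices with $\|\hP-P\|_{F\to F}\le\delta$, where $0<\delta<1$. On $\Sph$ we define
\[
\Phi(u)=\|P(u\otimes u)\|_F^2,\qquad\hPhi(u)=\|\hP(u\otimes u)\|_F^2 .
\]
Their difference is $\langle(\hP-P)(u\otimes u),u\otimes u\rangle$, so
$|\hPhi-\Phi|\le\delta$. A point $u\in\Sph$ is \emph{second order critical} if the
Riemannian gradient of $\hPhi$ vanishes at $u$ and its Riemannian Hessian is negative
semidefinite. Every local maximizer has this property.

\begin{thm}\label{thm:recovery}
In the above setting the following statements hold.
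\begin{enumerate}
\item[(i)] Let $\nu\le1/4$ and $\delta\le1/22$. For each $i\in[K]$ there is a local
maximizer $u_i^*$ of $\hPhi$ with $\hPhi(u_i^*)\ge1-\delta^2$ and
$\langle u_i^*,w_i\rangle>\sqrt{1-3\delta}$.
\item[(ii)] Let $\nu\le1/14$ and $\delta\le1/45$. Every second order critical point $u$
with $\hPhi(u)>7\delta$ satisfies
\[
\min_\pm\|u\pm w_i\|\le2\delta,
\]
where $i$ is the index of the largest coefficient in the unique expansion
$\hP(u\otimes u)=\sum_j\beta_j\hP(w_j\otimes w_j)$.
\end{enumerate}
\end{thm}

\begin{rem}[Theorem \ref{thm:recovery} implies {\cite[Theorem 10]{FFKR}}]
That theorem assumes \eqref{eq:frame}, a matching lower frame bound, and
\[
4\nu+\nu^2+11\delta<1,\qquad\delta<\tfrac1{22}\bigl(1-\tfrac{3\nu}{1+\nu}\bigr)^2 .
\]
There $\delta$ bounds the operator norm of $\hP-P$ induced by the spectral norm. As $\hP-P$
is self-adjoint, $\|\hP-P\|_{F\to F}$ is its spectral radius and is therefore no larger.
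So (i) applies. It implies the first assertion of \cite[Theorem 10]{FFKR}, which asks for
$\hPhi(u_i^*)\ge1-\delta$ and
$\langle u_i^*,w_i\rangle\ge\sqrt{(1-3\delta)(1-\nu)/(1+\nu)}$.

The second assertion is that local maximizers with $\hPhi(u)>7\frac{1+\nu}{1-\nu}\delta$
satisfy, for the index $i$ in (ii),
\begin{equation}\label{eq:old}
\min_\pm\|u\pm w_i\|\le
\frac{\sqrt{2\nu\sum_{j\ne i}\beta_j^2}+2\delta}{(1-\nu)(1-t)-\sqrt t-2\delta},
\qquad t=\frac{6\nu}{1+\nu}+18\delta .
\end{equation}
This presupposes a positive denominator, as stated in \cite[Corollary 1]{FFKR}, from which
it is derived. Otherwise the right-hand side is negative or undefined. Because
$3/5<\sqrt{2/5}$, a positive denominator forces $t<2/5$, and hence $\nu<1/14$ and
$\delta<1/45$. So (ii) applies, and it implies \eqref{eq:old} because the denominator is at
most $1$.
\end{rem}

\subsection{Preliminaries: upper and lower bounds for $\Phi$}

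Given $u\in\Sph$ and $w\in\{\pm w_1,\dots,\pm w_K\}$, we write from now on
\[
c=\langle u,w\rangle,\qquad s=\sqrt{1-c^2},\qquad\theta=\frac{1+\nu}{1-\nu}.
\]
Note that $\|u\otimes u-w\otimes w\|_F=\sqrt2\,s$.

\begin{lem}[Upper bounds]\label{lem:upper}
We have $|\langle w_i,w_j\rangle|\le\nu$ for $i\ne j$. For all $a\in\R^K$ and all $u,w$ as
above,
\begin{align}
\Bigl\|\sum_ja_j\,w_j\otimes w_j\Bigr\|_F^2&\ge(1-\nu)\|a\|^2,\label{eq:riesz}\\
\Phi(u)&\le\theta\max_j\langle u,w_j\rangle^2,\label{eq:far}\\
\Phi(u)&\le c^4+\theta s^2(s+2\nu)^2.\label{eq:near}
\end{align}
\end{lem}

\begin{proof}
Let $\gamma=|\langle w_i,w_j\rangle|$. Taking $x=w_i\pm w_j$ in \eqref{eq:frame}, with the
appropriate sign, gives $2(1+\gamma)^2\le2(1+\nu)(1+\gamma)$. Thus $\gamma\le\nu$.

The Gram matrix $\Gamma=(\langle w_i,w_j\rangle^2)_{ij}$ of the matrices $w_j\otimes w_j$
has unit diagonal. By \eqref{eq:frame} its off-diagonal row sums are at most $\nu$. Hence
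$\Gamma\succcurlyeq(1-\nu)\Id$, which is \eqref{eq:riesz}. For any matrix $Y$, the normal
equations give $\|PY\|_F^2=b^\top\Gamma^{-1}b$ with $b_j=w_j^\top Yw_j$. In particular,
\begin{equation}\label{eq:product}
\|P(x\vee y)\|_F^2\le\frac1{1-\nu}\sum_j\langle x,w_j\rangle^2\langle y,w_j\rangle^2 .
\end{equation}
The choice $x=y=u$ and \eqref{eq:frame} give \eqref{eq:far}.

Now choose $x=u-cw$ and $y=u+cw$, so that $u\otimes u=c^2\,w\otimes w+x\vee y$. Here
$x\perp w$ and $\|x\|=s$. Thus $x\vee y$ is orthogonal to $w\otimes w\in\CW$, and
$\Phi(u)=c^4+\|P(x\vee y)\|_F^2$. In \eqref{eq:product} the term with $w_j=\pm w$ vanishes.
In all other terms $|\langle y,w_j\rangle|=|\langle x+2cw,w_j\rangle|\le s+2\nu$. Applying
\eqref{eq:frame} to $x$ gives \eqref{eq:near}.
\end{proof}

\begin{lem}[Lower bound]\label{lem:lower}
If $u$ is second order critical, then for every $w\in\{\pm w_1,\dots,\pm w_K\}$,
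\begin{equation}\label{eq:key}
c^2+2c^2s^4\le\Phi(u)+\delta(\sqrt2\,s+s^2).
\end{equation}
\end{lem}

\begin{proof}
Let $v=w-cu$, so that $v\perp u$ and $\|v\|=s$, and let $A=\hP(u\otimes u)$. Then
\begin{align*}
\hPhi\Bigl(\frac{u+tv}{\|u+tv\|}\Bigr)
&=\frac{\|A+2t\hP(u\vee v)+t^2\hP(v\otimes v)\|_F^2}{(1+t^2s^2)^2}\\
&=\hPhi(u)+4t\langle A,u\vee v\rangle\\
&\qquad+2t^2\Bigl(\langle A,v\otimes v-s^2u\otimes u\rangle
+2\|\hP(u\vee v)\|_F^2\Bigr)+O(t^3).
\end{align*}
The coefficient of $t$ vanishes and that of $t^2$ is nonpositive. Since
$w\otimes w-u\otimes u=2c\,u\vee v+v\otimes v-s^2u\otimes u$, these two facts combine to
\[
\langle\hP(u\otimes u),\,w\otimes w-u\otimes u\rangle
+2\langle\hP(u\vee v),\,u\vee v\rangle\le0 .
\]
Replace $\hP$ by $P$. The first term changes by at most $\sqrt2\,s\delta$ and becomes
$c^2-\Phi(u)$. The second changes by at most $2\delta\|u\vee v\|_F^2=\delta s^2$ and
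becomes
\[
2\|P(u\vee v)\|_F^2\ge2\langle u\vee v,w\otimes w\rangle^2=2c^2s^4,
\]
because $w\otimes w$ is a unit vector in $\CW$. This proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:recovery}}

\paragraph{Part (i).}
Let $w=w_i$. We have $\hPhi(w)=1-\|(P-\hP)(w\otimes w)\|_F^2\ge1-\delta^2$. On the boundary
of the cap $\{u\in\Sph:c\ge\sqrt{1-3\delta}\}$ we have $s^2=3\delta$, and so $s<3/8$. As
$\theta\le5/3$, the bound \eqref{eq:near} gives there
\[
1-\Phi(u)\ge s^2\bigl(2-s^2-\theta(s+2\nu)^2\bigr)
\ge3\delta\bigl(2-\tfrac9{64}-\tfrac53\cdot\tfrac{49}{64}\bigr)>\tfrac32\delta .
\]
Thus $\hPhi<1-\delta/2<\hPhi(w)$ on the boundary. A maximizer of $\hPhi$ over the compact
cap therefore lies in its interior, and it is the required $u_i^*$.

\paragraph{Part (ii).}
Choose $w=\pm w_i$ so that $c=\max_j|\langle u,w_j\rangle|$. We show first that
$\|u-w\|\le2\delta$, and then that $\beta_i$ is the largest coefficient. Note that
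$\theta\le7/6$.

Suppose that $s^2\ge1/2$. Then \eqref{eq:key} and \eqref{eq:far} give
\[
\tfrac23c^2s^2\le c^2\bigl(2s^4-\tfrac16\bigr)\le\delta(\sqrt2\,s+s^2)\le3\delta s^2 .
\]
Hence $c^2\le\frac92\delta$ and $\hPhi(u)\le\frac76c^2+\delta<7\delta$, contrary to the
hypothesis.

So $s^2<1/2<c^2$, and therefore $c^2+2c^2s^4-c^4=s^2(c^2+2c^2s^2)\ge s^2$. Now
\eqref{eq:key} and \eqref{eq:near} give
$s^2\le\theta s^2(s+2\nu)^2+\delta(\sqrt2\,s+s^2)$, whence
\[
s\,h(s)\le\sqrt2\,\delta,\qquad
h(s):=\tfrac{44}{45}-\tfrac76\bigl(s+\tfrac17\bigr)^2 .
\]
The function $h$ decreases on $[0,1]$, with $h(5/7)>1/9$ and $h(2/7)>3/4$. From $s<5/7$ we
get $s\le9\sqrt2\,\delta<2/7$, and from this in turn $s\le\frac43\sqrt2\,\delta$. In
particular $c>7/9$, and
\[
\|u-w\|^2=\frac{2s^2}{1+c}\le\tfrac98s^2\le4\delta^2 .
\]

It remains to identify the index. We have $\|\hP Z\|_F\ge(1-\delta)\|Z\|_F$ for $Z\in\CW$,
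and likewise $P$ is injective on $\hW$. So $\hP:\CW\to\hW$ is a bijection, and by
\eqref{eq:riesz} the coefficients $\beta_j$ exist and are unique. The matrix
$Z=\sum_j\beta_j\,w_j\otimes w_j-w\otimes w$ lies in $\CW$ and satisfies
$\hP Z=\hP(u\otimes u-w\otimes w)$. By \eqref{eq:riesz},
\[
(1-\delta)\sqrt{1-\nu}\,\|\beta-e_i\|\le\|\hP Z\|_F\le\sqrt2\,s\le\tfrac83\delta .
\]
Thus $\|\beta-e_i\|<1/2$, and $\beta_i>1/2>\beta_j$ for all $j\ne i$. \qed

\section{Conclusion and outlook}\label{sec:conclusion}

Together, the two theorems give the stable recovery of the entangled weights.

\begin{cor}
Assume the setting of Theorem \ref{thm:subspace} with symmetric approximate Hessians.
Suppose that the entangled weights at $x^*$ are nonzero and that their normalizations
$w_1,\dots,w_m$ satisfy \eqref{eq:frame} with $\nu\le1/14$. Suppose also that the
right-hand side of \eqref{eq:subspace} is at most some $\delta\in(0,1/45]$. Then, with the
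probability given in Theorem \ref{thm:subspace}, every local maximizer of
\eqref{eq:program} with value above $7\delta$ is within $2\delta$ of some $\pm w_i$, and
every $w_i$ is within $2\delta$ of such a maximizer.
\end{cor}

\begin{proof}
Since $\sigma_m(\hM)>0$, the space $\hW$ lies in the range of $\hM$ and so consists of
symmetric matrices. Also $\|\hP-P\|_{F\to F}\le\|\hP-P\|_F\le\delta$. Theorem
\ref{thm:recovery}(ii) gives the first claim. It applies in particular to $u_i^*$, which is
within $\sqrt{6\delta}$ of $w_i$. The signed weight within $2\delta$ of $u_i^*$ must be
$w_i$, because all others are at distance at least
$\sqrt{2-2\nu}>\sqrt{6\delta}+2\delta$ from $w_i$.
\end{proof}

The linear rate in Theorem \ref{thm:recovery}(ii) cannot be improved. Take $K=1$ and
$\hW=\Span\{u\otimes u\}$ with $u$ near $w_1$. Then $u$ maximizes $\hPhi$, and
$\|\hP-P\|_{F\to F}=\sqrt{1-c^4}\le\sqrt2\,\min_\pm\|u\pm w_1\|$.

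As in \cite{FFKR}, condition \eqref{eq:frame} limits the number of weights to $(1+\nu)D$.
The proof of Lemma \ref{lem:lower} does not use this condition. To treat strongly
overcomplete systems, such as those in \cite{KKP,FKMR}, by the same route, one would need a
substitute for Lemma \ref{lem:upper}.

\end{document}
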